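# A linearly convergent shrinkage-thresholding projection method for least $l_1$ solutions of sufficient LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shang and Nie introduced a shrinkage-thresholding projection (STP) algorithm for sparse solutions of linear complementarity problems (LCPs). They proved that its accumulation points solve the LCP if its step sizes stay away from zero. We replace their projection residual by a regularized gap function and change the continuation rule. For every feasible LCP with a sufficient matrix, the resulting algorithm converges R-linearly, from every nonnegative starting point, to a solution of least (weighted) $l_1$ norm. An iteration costs two matrix-vector products. Monotonicity, uniqueness, strict complementarity and knowledge of error bound constants are not required. For a feasible LCP with an arbitrary matrix $M$, the iterates converge R-linearly to a solution whenever the end points of the continuation stages accumulate at a solution. For generic weights the limit then has at most $\operatorname{rank}M$ nonzero entries. If $M$ is a $Z$-matrix with nonnegative principal minors, the iterates converge to a sparsest solution. The constants in the rates are not estimated.

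**MSC:** 90C33; 90C26; 65K05

**Keywords:** linear complementarity problems; sufficient matrices; least $l_1$ solutions; shrinkage-thresholding operator; linear convergence

## 1 Introduction

Let $M\in R^{n\times n}$, $q\in R^n$ and $F(x)=Mx+q$. The linear complementarity problem LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$

We write SOL for its solution set and $\mathrm{FEA}=\{x\ge0:F(x)\ge0\}$ for its feasible set. Our standing assumption is $\mathrm{FEA}\ne\emptyset$.

A sparsest solution minimizes the number $\|x\|_0$ of nonzero entries over SOL. Finding one is NP-hard in general, and the usual relaxation is

$$\min\ w^Tx\quad\text{s.t.}\quad x\in\mathrm{SOL}. \tag{1}$$

Here $w$ is a fixed positive weight, scaled so that $w\ge e=(1,\dots,1)^T$. For $w=e$ the objective is $\|x\|_1$. The solution set $S_w$ of (1) is nonempty whenever SOL is.

Shang and Nie [1] approximated (1), with $w=e$, by minimizing $\|x-[x-F(x)]_+\|^2+\lambda\|x\|_1$. They showed that global minimizers of this nonconvex function accumulate in $S_e$ as $\lambda\to0$. Their convergence theorem [1, Theorem 3.1] states that accumulation points of the STP algorithm lie in SOL, provided that the computed step sizes have a positive infimum. It gives no rate and does not say that these points solve (1). Section 4 shows that STP can miss SOL even when $M$ is the identity.

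Later work includes $l_p$ regularization [2], half thresholding [3], and an extragradient thresholding method whose cluster points solve co-coercive problems [4]. Newton hard-thresholding pursuit [5] works with a prescribed sparsity level, and the method of [6] computes lifted stationary points. Chen and Xiang [7] proved that least $l_p$ solutions, $0<p<1$, have at most $\operatorname{rank}M$ nonzero entries. They also gave conditions under which convex minimization yields a sparsest solution.

Problem (1) is also a hierarchical variational inequality. Iteratively regularized methods for such problems [8–10] allow nonlinear maps, but require $F$ to be monotone, and their general rates are sublinear. For positive semidefinite $M$ one can instead solve the LCP first and then rewrite (1) as a linear program [11, Section 3.1]. Beyond monotonicity, projected gradient methods converge linearly for $P$-matrices [12], where the solution is unique and there is nothing to select.

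We consider the sufficient matrices of Cottle, Pang and Venkateswaran [13]. The matrix $M$ is *column sufficient* if $h_i(Mh)_i\le0$ for all $i$ implies $h_i(Mh)_i=0$ for all $i$. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. All positive semidefinite matrices, symmetric or not, and all $P$-matrices are sufficient. Our main result, Theorem 3.1, gives a thresholding iteration that converges R-linearly to a point of $S_w$ for every sufficient $M$. We know of no earlier first-order method with this guarantee.

For $x\ge0$ and $0<\rho\le1/2$, put

$$u=\min\{F(x),\rho x\},\qquad y=[F(x)-\rho x]_+ , \tag{2}$$

where the operations are componentwise. Then $u+y=F(x)$, $u\le\rho x$, and $u_i=\rho x_i$ whenever $y_i>0$. With $\|\cdot\|$ the Euclidean norm, define

$$\Psi_\rho(x)=\min_{\eta\ge0}\Big\{\tfrac12\|F(x)-\eta\|^2+\rho x^T\eta\Big\}=\tfrac12\|u\|^2+\rho x^Ty . \tag{3}$$

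Our model is

$$\min_{x\ge0}\ f_{\lambda,\rho}(x):=\Psi_\rho(x)+\lambda w^Tx,\qquad\lambda>0. \tag{4}$$

Since $u=\rho(x-[x-F(x)/\rho]_+)$, this is a scaled form of the model in [1] with the extra term $\rho x^Ty$.

Several ingredients are known. The function $\Psi_\rho/\rho$ is Fukushima's regularized gap function [14]. Gap parameters are adjusted during descent, for monotone problems, in [15, 16]. Bound constrained merit functions for LCPs are studied in [17]. Continuation with a tolerance proportional to $\lambda$ is analyzed in [18] for sparse least squares. Luo and Tseng [19] combine an error bound with the finiteness of the set of stationary values. Our contributions are the estimates showing that approximate stationary points of (4) are close to global solutions of (1), and a parameter rule that reaches $S_w$ without losing the linear rate.

Section 2 studies the stationary points of (4). Section 3 presents the algorithm and proves its convergence. Section 4 treats the sparsity of the limit and gives examples.

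## 2 The $l_1$ regularized approximation

In this section $C$ denotes positive constants that depend only on $M,q,w$ and may change from line to line. We use two published results.

* **Hoffman's bound** [20]. For each matrix $A$ there is $H$ such that $\operatorname{dist}(\xi,\{\xi':A\xi'\le b\})\le H\|[A\xi-b]_+\|$ for all $\xi$ and all $b$ for which this set is nonempty.
* **Väliaho's theorem** [21]. If $M$ is sufficient, there is $\kappa\ge0$ such that
$$h^TMh+4\kappa\sum_i[h_i(Mh)_i]_+\ge0\quad\text{for all }h\in R^n. \tag{5}$$

From (2) and (3), $\Psi_\rho(x)=\frac12\|F(x)\|^2-\frac12\|[F(x)-\rho x]_+\|^2$. Hence

$$\nabla\Psi_\rho(x)=M^Tu+\rho y,$$

and this gradient is Lipschitz with constant $L=2(\|M\|+1)^2$. Let $r(x)=\|\min\{x,F(x)\}\|$, which vanishes exactly on SOL. Comparing components gives, for $x\ge0$,

$$\rho\,r(x)\le\|u\|\le r(x),\qquad \|\min\{x,y\}\|\le r(x). \tag{6}$$

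**Definition 2.1** A point $x\ge0$ is *$(\lambda,\rho)$-stationary* if there are vectors $\mu,c$ such that

$$M^Tu+\rho y+c=\mu,\qquad \mu\ge0,\qquad \mu^Tx=0,\qquad\|c-\lambda w\|\le\rho\lambda. \tag{7}$$

These are the optimality conditions of (4) with error at most $\rho\lambda$. Such points exist because $f_{\lambda,\rho}$ is coercive on $R^n_+$. Note that $c>0$ and $\|c\|\le C\lambda$.

Let $x'\in R^n$ and $y'=F(x')$. Multiplying the equation in (7) by $x'-x$ and using $M(x'-x)=y'-y-u$, we obtain

$$\|u\|^2+\mu^Tx'=u^T(y'-y)+(\rho y+c)^T(x'-x). \tag{8}$$

Since $u\le\rho x$ and $u^Ty=\rho x^Ty$, it follows that

$$\|u\|^2\le\rho x^T(y'-y)+(\rho y+c)^T(x'-x)\qquad\text{for }x'\in\mathrm{FEA}. \tag{9}$$

**Lemma 2.1** *For arbitrary $M$, there is $R_0=R_0(M,q)$ such that $\|(x,y)\|\le R_0$ at every $(\lambda,\rho)$-stationary point.*

*Proof* Taking $x'=0$ in (8) gives $\|u\|^2\le u^Tq$, so $\|u\|\le\|q\|$. The pair $(x,y)$ belongs to

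$$P=\{(\xi,\eta)\ge0:\ M\xi-\eta=u-q,\ \operatorname{supp}\xi\subseteq\operatorname{supp}x,\ \operatorname{supp}\eta\subseteq\operatorname{supp}y\}.$$

Let $(h,g)$ be a recession direction of $P$. Then $Mh=g$, and (7) gives

$$0=\mu^Th=u^Tg+\rho y^Th+c^Th .$$

All three terms are nonnegative, because $u_i=\rho x_i$ on $\operatorname{supp}y$. As $c>0$, we get $h=0$ and $g=0$. Thus $P$ is the convex hull of its vertices. The nonzero entries of a vertex correspond to linearly independent columns of $[M,-I_n]$. Each vertex therefore has norm at most $C\|u-q\|\le2C\|q\|$, with $C$ depending only on $M$. □

Consider the quadratic program

$$\min\ x^TF(x)\quad\text{s.t.}\quad x\in\mathrm{FEA}. \tag{10}$$

**Lemma 2.2** *Let $x^l$ be $(\lambda_l,\rho_l)$-stationary, with $\rho_l\to0$ and $\lambda_l/\rho_l\to0$. Every accumulation point of $\{x^l\}$ is a KKT point of (10). If $M$ is row sufficient, every such point lies in* SOL.

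*Proof* We omit the index $l$. The pair $(x,y)$ satisfies the consistent system $\xi\ge0$, $\eta\ge0$, $\eta=F(\xi)$ with residual $u$. Hoffman's bound gives $x'\in\mathrm{FEA}$ with $\|(x',y')-(x,y)\|\le C\|u\|$. By (9) and Lemma 2.1, $\|u\|\le C(\rho+\lambda)$.

Hence $u\to0$ and $p=x-u/\rho$ is bounded. Moreover $p\ge0$, $p^Ty=0$, and $\mu/\rho=y+M^T(x-p)+c/\rho$. Along a subsequence with $(x,p)\to(\bar x,\bar p)$, we obtain $\bar x\in\mathrm{FEA}$ and

$$\bar\mu:=F(\bar x)+M^T(\bar x-\bar p)\ge0,\qquad\bar\mu^T\bar x=0,\qquad\bar p\ge0,\qquad\bar p^TF(\bar x)=0 .$$

This is the KKT system of (10).

The last claim follows as in [13]. For $h=\bar x-\bar p$ we have $h_i(M^Th)_i=-\bar p_i\bar\mu_i-\bar x_iF_i(\bar x)\le0$. Row sufficiency forces $\bar x_iF_i(\bar x)=0$ for all $i$. □

For index sets with $I\cup J=\{1,\dots,n\}$, let

$$\Phi(I,J)=\{\xi\in\mathrm{FEA}:\ \xi_I=0,\ F_J(\xi)=0\}\subseteq\mathrm{SOL}.$$

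A nonempty set of this form is called a *piece*. A piece is *flat* if $w^T\xi$ is constant on it. Let $V$ be the finite set of values of $w^T\xi$ on flat pieces.

**Lemma 2.3** *For arbitrary $M$, there is $\delta\in(0,1/2]$ with the following property. If $x$ is $(\lambda,\rho)$-stationary, $r(x)\le\delta$ and $\varepsilon:=\lambda/\rho\le\delta$, then*

$$\|u\|\le C\lambda,\qquad x^Ty\le C\varepsilon^2,\qquad\operatorname{dist}(x,\Phi)\le C\varepsilon \tag{11}$$

*for some piece $\Phi$. If also $\rho\le\delta$, this piece can be taken flat.*

*Proof* On the compact set $\{(\xi,\eta)\ge0:\|(\xi,\eta)\|\le R_0\}$, consider

$$\sigma_{IJ}(\xi,\eta)=\|F(\xi)-\eta\|+\|\xi_I\|+\|\eta_J\|.$$

If $\Phi(I,J)$ is empty, this function has a positive minimum. There are finitely many pairs $(I,J)$. Together with Hoffman's bound, this gives $\delta_0>0$ such that

$$\sigma_{IJ}(x,y)\le\delta_0\ \Longrightarrow\ \Phi(I,J)\neq\emptyset\ \text{ and }\ \operatorname{dist}(x,\Phi(I,J))\le C\sigma_{IJ}(x,y). \tag{12}$$

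Put $s=\|\min\{x,y\}\|$. Then $s^2\le x^Ty$, and $s,\|u\|\le\delta$ by (6). None of the constants below depends on $\delta$.

*Step 1: a bound on $u$.* Let $I_0=\{i:x_i\le y_i\}$ and let $J_0$ be its complement. Then $\sigma_{I_0J_0}(x,y)\le3\delta$, so $\Phi(I_0,J_0)\ne\emptyset$ for small $\delta$. Consequently the system

$$\xi\ge0,\quad\eta\ge0,\quad\eta=F(\xi),\quad\xi_{I_0}\le x_{I_0},\quad\eta_{J_0}\le y_{J_0}$$

is consistent. The pair $(x,y)$ violates only its equation. Hoffman's constant is independent of the right-hand side, so there is a solution $(x',y')$ within $C\|u\|$ of $(x,y)$.

Insert this solution in (9). The terms $y_i(x_i'-x_i)$ with $i\in I_0$, and $x_i(y_i'-y_i)$ with $i\in J_0$, are nonpositive. In the remaining terms of these two types, the first factor equals $\min\{x_i,y_i\}$. Therefore $\|u\|^2\le C(\rho s+\lambda)\|u\|$, that is,

$$\|u\|\le C\rho(s+\varepsilon). \tag{13}$$

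*Step 2: choice of the piece.* Let $D=\{i:x_i>0,\ y_i>0\}$. For $i\in D$ we have $\rho x_i=u_i$. Also $\mu_i=0$, so $\rho y_i=-(M^Tu)_i-c_i\le\|M\|\|u\|$. Set

$$I=D\cup\{i:x_i=0\},\qquad J=D\cup\{i:y_i=0\}.$$

These sets cover all indices, and (13) gives $\sigma_{IJ}(x,y)\le C(s+\varepsilon)\le2C\delta$. For small $\delta$, (12) shows that $\Phi=\Phi(I,J)$ is a piece and

$$\operatorname{dist}(x,\Phi)\le C(s+\varepsilon). \tag{14}$$

*Step 3: proof of (11).* The vectors $\mu$ and $y$ vanish outside $I$, and $u$ vanishes outside $J$. Thus $\mu^Tx'=y^Tx'=u^Ty'=0$ for $x'\in\Phi$, and (8) becomes

$$\|u\|^2+2\rho x^Ty=c^T(x'-x)\qquad\text{for all }x'\in\Phi. \tag{15}$$

Choose $x'$ nearest to $x$. By (14),

$$s^2\le x^Ty\le C\varepsilon(s+\varepsilon).$$

Hence $s\le C\varepsilon$. This display, (13) and (14) now give (11).

*Step 4: flatness.* In each piece that is not flat, fix in advance two points whose difference $h$ satisfies $w^Th\ne0$. Take $\delta$ smaller than all the finitely many numbers $|w^Th|/\|h\|$. By (15), $c^Tx'$ is constant on $\Phi$. If $\Phi$ were not flat, its vector $h$ would satisfy $c^Th=0$, and (7) would give $|w^Th|\le\rho\|h\|$. This is impossible when $\rho\le\delta$. □

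The next theorem is our counterpart of [1, Theorem 2.1]. For sufficient matrices it gives a rate, and it covers approximate stationary points as well as global minimizers.

**Theorem 2.1** *Let $M$ be sufficient. Then $S_w\ne\emptyset$, and there is $\delta_1\in(0,\delta]$ such that every $(\lambda,\rho)$-stationary point with $\rho\le\delta_1$ and $\lambda/\rho\le\delta_1$ satisfies $r(x)\le\delta$ and*

$$\operatorname{dist}(x,S_w)\le C\lambda/\rho .$$

*Proof* Lemmas 2.1 and 2.2 show that $\mathrm{SOL}\ne\emptyset$. They also show that $r(x)\le\delta$ when $\delta_1$ is small, since otherwise a sequence as in Lemma 2.2 would accumulate outside SOL. So (11) holds with $\varepsilon=\lambda/\rho$ and a flat piece $\Phi$. Let $v\in V$ be its value.

Fix $\hat x\in S_w$, and put $\hat y=F(\hat x)$, $v^*=w^T\hat x$ and $h=x-\hat x$. By Lemma 2.1, $\|h\|\le C$. Since $Mh=y+u-\hat y$, we have

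$$h_i(Mh)_i=a_i-b_i,\qquad a_i=x_iy_i+h_iu_i,\qquad b_i=x_i\hat y_i+\hat x_iy_i\ge0 .$$

As $[a_i-b_i]_+\le|a_i|$, inequalities (5) and (11) yield

$$\sum_ib_i\le(1+4\kappa)\sum_i|a_i|\le C(\varepsilon^2+\lambda).$$

Taking $x'=\hat x$ in (9), we get

$$c^Th\le\rho\sum_ib_i\le C\lambda(\varepsilon+\rho).$$

Since $\|c-\lambda w\|\le\rho\lambda$, this gives $w^Tx\le v^*+C(\varepsilon+\rho)$. Using $\operatorname{dist}(x,\Phi)\le C\varepsilon$ and $\Phi\subseteq\mathrm{SOL}$, we conclude that

$$v^*\le v\le v^*+C(\varepsilon+\rho).$$

The set $V$ is finite, so $v=v^*$ when $\delta_1$ is small enough. Then $\Phi\subseteq S_w$, and (11) completes the proof. □

For fixed $\rho$, the order in $\lambda$ is optimal. If $n=1$, $M=w=1$ and $q=-1$, then $S_w=\{1\}$ and $x=1-\lambda$ is stationary for $\lambda<1$.

## 3 Solution representation, algorithm, and convergence

For $z\ge0$ and $\alpha>0$, the minimizer of $\|x-z\|^2+2\alpha\lambda w^Tx$ over $x\ge0$ is $[z-\alpha\lambda w]_+$. This is the weighted form of the shrinkage-thresholding operator in [1]. We alternate it with a projection step for $\Psi_\rho$, and call the result the gap-based STP (GSTP) algorithm.

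The threshold $\delta_1$ is unknown, and our bound on the cost of a continuation stage grows as $\rho$ decreases. We therefore let $\rho$ tend to zero along a thin set of stages, and lower it permanently only when the average cost per stage is too high. Define

$$\nu_j=\begin{cases}t,&j=t^5\text{ for a positive integer }t,\\0,&\text{otherwise.}\end{cases}$$

Then

$$\nu_j\le j^{1/5},\qquad\sum_{i\le j}\nu_i^4\le j. \tag{16}$$

**GSTP Algorithm**

**Input:** $M$, $q$, and $w\ge e$.

**Step 0:** Choose $x^0\ge0$, $\lambda_0>0$, $\tau\in(0,1)$, $\alpha\in(0,1/L]$ and an integer $m_1\ge2$. Set $k=0$ and $j=1$.

**Step 1:** Begin stage $j$ with $\lambda_j=\lambda_0\tau^j$ and $\rho_j=1/(m_j+\nu_j)$.

**Step 2:** Compute
$$z^k=[x^k-\alpha\nabla\Psi_{\rho_j}(x^k)]_+,\qquad x^{k+1}=[z^k-\alpha\lambda_jw]_+ ,$$
and increase $k$ by one. If $\|x^k-x^{k-1}\|>\alpha\rho_j\lambda_j/2$, repeat Step 2.

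**Step 3:** Record $k_j=k$ and $\bar x^j=x^k$. Set
$$m_{j+1}=\begin{cases}m_j+1,&k_j>j\,m_j^5,\\m_j,&\text{otherwise.}\end{cases}$$
Increase $j$ by one and go to Step 1.

Each iteration uses one product with $M$ and one with $M^T$. Put $k_0=0$, $\bar x^0=x^0$, and

$$f_j=f_{\lambda_j,\rho_j},\qquad N_j=k_j-k_{j-1},\qquad\Delta_j=f_j(\bar x^{j-1})-f_j(\bar x^j).$$

We first check that the algorithm is well defined.

**Lemma 3.1** *Every stage is finite, and $\bar x^j$ is $(\lambda_j,\rho_j)$-stationary for $j\ge1$. Moreover,*

$$\sum_{k=k_{j-1}}^{k_j-1}\|x^{k+1}-x^k\|^2\le2\alpha\Delta_j,\qquad N_j\le1+\frac{8\Delta_j}{\alpha\rho_j^2\lambda_j^2}. \tag{17}$$

*Proof* For $b\ge0$ we have $[[a]_+-b]_+=[a-b]_+$. Hence $x^{k+1}=[x^k-\alpha\nabla f_j(x^k)]_+$ during stage $j$. Let $d=x^{k+1}-x^k$. The projection inequality gives $\nabla f_j(x^k)^Td\le-\|d\|^2/\alpha$. Since $\alpha L\le1$,

$$f_j(x^{k+1})\le f_j(x^k)-\frac{\|d\|^2}{2\alpha}.$$

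The function $f_j$ is nonnegative on $R^n_+$, and every step that does not end the stage has $\|d\|>\alpha\rho_j\lambda_j/2$. This proves finiteness and (17).

At the last step, $\mu=\nabla f_j(x^k)+d/\alpha$ satisfies $\mu\ge0$ and $\mu^Tx^{k+1}=0$. Also

$$\|\nabla f_j(x^{k+1})-\mu\|\le(L+1/\alpha)\|d\|\le\rho_j\lambda_j .$$

Thus (7) holds with $c=\mu-\nabla\Psi_{\rho_j}(x^{k+1})$. □

**Theorem 3.1** *Let $\mathrm{FEA}\ne\emptyset$, and run GSTP with any choices allowed in Step 0.*

(i) *For arbitrary $M$, the sequence $\{\bar x^j\}$ is bounded, and exactly one of the following holds.*

* (a) *There are $x^*\in\mathrm{SOL}$, $C>0$ and $\theta\in(0,1)$ such that*
$$\|x^k-x^*\|+\|z^k-x^*\|\le C\theta^k\qquad\text{for all }k.$$
*In addition, $x^*$ lies in a flat piece and $\|\bar x^j-x^*\|\le Cj\lambda_j$ for $j\ge1$.*
* (b) *No accumulation point of $\{\bar x^j\}$ lies in* SOL. *Every accumulation point of $\{\bar x^{t^5}\}_{t\ge1}$ is a KKT point of (10) with positive objective value, and $M$ is not row sufficient.*

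(ii) *If $M$ is sufficient, then* (a) *holds and $x^*\in S_w$. In particular, for $w=e$ the whole sequence converges R-linearly to a solution of least $l_1$ norm.*

*Proof* Here $C$ may depend on the data and on the choices in Step 0, but not on $j$ or $k$. Put $\varepsilon_j=\lambda_j/\rho_j$. Since $1/\rho_j\le m_1+2j$, the product of $\lambda_j$ with any fixed powers of $1/\rho_{j-1}$ and $1/\rho_j$ tends to zero. Also $\rho_{t^5}\le1/t\to0$.

(i) Boundedness follows from Lemmas 2.1 and 3.1. If no accumulation point of $\{\bar x^j\}$ lies in SOL, then Lemma 2.2 gives (b). Assume from now on that $\liminf_jr(\bar x^j)=0$. We prove (a) in three steps.

*Step 1: Lemma 2.3 applies to $\bar x^j$ for all large $j$.* Suppose that $j$ is large and $r(\bar x^{j-1})\le\delta$. Then (11) holds at $\bar x^{j-1}$ with parameters $(\lambda_{j-1},\rho_{j-1})$. Use the corresponding vector $y$ as a trial vector in the minimum (3) defining $\Psi_{\rho_j}$. This gives

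$$\Psi_{\rho_j}(\bar x^{j-1})\le C\varepsilon_{j-1}^2. \tag{18}$$

By (6) and descent within stage $j$,

$$\tfrac12\rho_j^2\,r(\bar x^j)^2\le f_j(\bar x^j)\le f_j(\bar x^{j-1})\le C(\varepsilon_{j-1}^2+\lambda_j).$$

For all $j$ beyond a fixed index, this implies $r(\bar x^j)\le\delta$. The claim follows by induction from one sufficiently late index with residual at most $\delta$.

In particular, (18) holds for all large $j$. Since $\Psi_{\rho_j}(\bar x^j)\ge0$, we obtain

$$0\le\Delta_j\le C\varepsilon_{j-1}^2+\lambda_jw^T(\bar x^{j-1}-\bar x^j). \tag{19}$$

*Step 2: the sequence $\{m_j\}$ is bounded.* Suppose that $m_j\to\infty$. Then $\rho_j\le\delta$ for large $j$, and Lemma 2.3 gives $v_j\in V$ with $|w^T\bar x^j-v_j|\le C\varepsilon_j$. Substituting in (19), we find

$$0\le\Delta_j\le\lambda_j(v_{j-1}-v_j)+C\lambda_j^2\big(\rho_{j-1}^{-2}+\rho_j^{-2}\big). \tag{20}$$

Division by $\lambda_j$ gives $v_j\le v_{j-1}+o(1)$. Because $V$ is finite, $\{v_j\}$ is eventually nonincreasing, and hence eventually constant. From (17) and (20), for large $j$,

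$$N_j\le1+C\rho_j^{-2}\big(\rho_{j-1}^{-2}+\rho_j^{-2}\big)\le C\big(\rho_{j-1}^{-4}+\rho_j^{-4}\big). \tag{21}$$

Sum these bounds, absorbing the finitely many earlier stages into $C$. By (16) and the monotonicity of $\{m_j\}$,

$$k_j\le C\sum_{i\le j}(m_i+\nu_i)^4\le C\,j\,m_j^4 .$$

Once $m_j$ exceeds this last constant, the test $k_j>j\,m_j^5$ never succeeds again. This contradicts $m_j\to\infty$.

Thus $m_j$ equals some $m$ for all large $j$. By the update rule,

$$k_j\le m^5j\qquad\text{for all large }j. \tag{22}$$

*Step 3: the linear rate.* Let $\ell_j=\sum_{k=k_{j-1}}^{k_j-1}\|x^{k+1}-x^k\|$. For large $j$ we have $N_j\le m^5j$. By (16) and Step 2, also $\varepsilon_{j-1}^2\le Cj\lambda_j^2$. The Cauchy–Schwarz inequality, (17) and (19) give

$$\ell_j^2\le2\alpha N_j\Delta_j\le C\big((j\lambda_j)^2+j\lambda_j\ell_j\big).$$

Therefore $\ell_j\le Cj\lambda_j$. The sequence $\{x^k\}$ has finite length and converges to some $x^*$. This point lies in SOL, since $\liminf_j r(\bar x^j)=0$. For $k_{j-1}\le k\le k_j$,

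$$\|x^k-x^*\|\le\sum_{i\ge j}\ell_i\le Cj\lambda_j\le C\tau^{j/2}.$$

During stage $j$ we also have $\|z^k-x^{k+1}\|\le\alpha\lambda_j\|w\|$. By (22), $j\ge k/m^5$ when $j$ is large. This proves the rate with $\theta=\tau^{1/(2m^5)}$.

Finally, for large $j=t^5$ we have $\rho_j\le\delta$, so $\bar x^j$ is within $C\varepsilon_j$ of a flat piece. The union of the flat pieces is closed, and so it contains $x^*$. This proves (a).

(ii) A sufficient matrix is row sufficient, so (a) holds. Theorem 2.1 applies to $\bar x^j$ for all large $j=t^5$ and gives $\operatorname{dist}(\bar x^j,S_w)\le C\varepsilon_j\to0$. Since $S_w$ is closed, $x^*\in S_w$. □

**Remark** For sufficient $M$, the adaptive rule is needed only because $\delta_1$ is unknown. Suppose instead that $\rho_j\equiv\rho\le\delta_1$ and $\lambda_0\le\delta_1\rho$. Theorem 2.1 then gives $\operatorname{dist}(\bar x^j,S_w)\le C\tau^j$ for every $j\ge1$. Estimates (18)–(21) hold for every $j\ge2$ with $v_{j-1}=v_j=v^*$. So each stage after the first takes at most $C\rho^{-4}$ iterations, where $C$ depends only on $M,q,w,\alpha,\tau$.

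## 4 Sparsity of the limit and examples

We first record what can be said about the support of the limit. Part (ii) below shows that the algorithm attains the rank bound proved in [7] for least $l_p$ solutions. The link between least elements and sparsest solutions in part (iii) is known; see [2, 7].

**Theorem 4.1** *Let $\mathrm{FEA}\ne\emptyset$.*

(i) *In case* (a) *of Theorem 3.1, $\{i:\bar x^j_i>\sqrt{\lambda_j}\}=\operatorname{supp}x^*$ for all large $j$.*

(ii) *There is a finite union of hyperplanes, depending only on $M$ and $q$, such that for $w$ outside it, case* (a) *implies $\|x^*\|_0\le\operatorname{rank}M$.*

(iii) *Let $M$ be a $Z$-matrix (all off-diagonal entries are nonpositive) with nonnegative principal minors. Then case* (a) *holds, and $x^*\le x'$ for every $x'\in\mathrm{FEA}$. In particular, $x^*$ is a sparsest solution.*

*Proof* (i) This follows from $\|\bar x^j-x^*\|\le Cj\lambda_j=o(\sqrt{\lambda_j})$ and $\lambda_j\to0$.

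(ii) In each piece with more than one point, choose two distinct points, and exclude the weights orthogonal to their difference. For the remaining weights every flat piece is a singleton, so $\{x^*\}$ is a piece. If $Mh=0$ and $\operatorname{supp}h\subseteq\operatorname{supp}x^*$, then $x^*+th$ lies in this piece for small $|t|$. Hence $h=0$, and the columns of $M$ indexed by $\operatorname{supp}x^*$ are linearly independent.

(iii) We use two standard facts [11, Sections 3.4 and 3.11]. If $A$ has nonnegative principal minors, then every $h\ne0$ has an index with $h_i\ne0$ and $h_i(Ah)_i\ge0$. If $A$ is a $Z$-matrix and $Ag>0$ for some $g\ge0$, then $A$ is invertible and $A^{-1}\ge0$.

Let $x$ be $(\lambda,\rho)$-stationary and let $B=\operatorname{supp}x$. By (7), $(M^Tu)_i<0$ for $i\in B$. If $u_i>0$, then $i\in B$, and the sign pattern of $M$ gives $(M^T[u]_+)_i\le(M^Tu)_i<0$. The first fact, applied to $M^T$, forces $[u]_+=0$. Consequently $F_B(x)=u_B\le0$ and $x^TF(x)\le0$.

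Suppose that $B\ne\emptyset$, and put $g=-u\ge0$. Then $(M_{BB})^Tg_B\ge(M^Tg)_B>0$, so $(M_{BB})^{-1}\ge0$. For $x'\in\mathrm{FEA}$,

$$M_{BB}x'_B+q_B\ge F_B(x')\ge0\ge F_B(x)=M_{BB}x_B+q_B .$$

Thus $x\le x'$. This inequality is trivial when $B=\emptyset$.

By Lemma 2.2, any accumulation point $\bar x$ of $\{\bar x^{t^5}\}$ is feasible. By the preceding inequalities, $\bar x^TF(\bar x)\le0$ and $\bar x\le x'$ for all $x'\in\mathrm{FEA}$. So $\bar x\in\mathrm{SOL}$, case (a) holds, and $x^*=\bar x$. Its support is contained in that of every solution. □

**Example 1: the original STP algorithm must be modified**

In the notation of [1], STP sets $x^{k+1}=[z^k-\lambda_ke/2]_+$ with $z^k\ge0$. Its line search enforces

$$\|z^{k+1}-x^{k+1}\|<\|x^{k+1}-z^k\|\le\sqrt n\,\lambda_k/2 .$$

Its parameter is multiplied by $\tau$ every $K$ iterations, so $\Lambda=\sum_k\lambda_k$ is finite and independent of $M$ and $q$. All iterates with $k\ge1$ therefore stay within $\sqrt n\,\Lambda$ of $z^0$. For $M=I_n$, $q=-te$, $z^0=0$ and $t>\Lambda$, they stay away from the only solution $te$.

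Next take the first test problem of [1], namely $M=I_n-ee^T/n$ and $q=e/n-e_1$, where $n\ge2$ and $e_1$ is the first unit vector. Since $e^TF(x)=0$ for all $x$, we have $\mathrm{FEA}=\mathrm{SOL}=\{e_1+ae:a\ge0\}$. If STP starts from $z^0=e_1+ae$ with $a>\sqrt n\,\Lambda$, all entries of its iterates stay bounded away from zero. By Theorem 4.1(iii), GSTP converges R-linearly to the sparsest solution $e_1$ from every $x^0\ge0$.

**Example 2: row sufficiency is not enough for $l_1$ minimality**

Let $w=e$ and

$$M=\begin{pmatrix}0&0&0\\-1&1&0\\0&4&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\-4\end{pmatrix}.$$

The inequalities $h_i(M^Th)_i\le0$ force $h_3=h_2=0$, so $M$ is row sufficient. Both $(0,0,4)^T$ and $(2,1,0)^T$ are solutions, and their $l_1$ norms are $4$ and $3$. At $x=(0,0,4-s)^T$ with $0\le s<4$,

$$\nabla f_{\lambda,\rho}(x)=(\lambda,\ \rho+\lambda-4s,\ \lambda-s)^T .$$

Start GSTP at $(0,0,4)^T$. Choose $\lambda_0$ so small that $8\lambda_{j-1}\le1/(m_1+2j)$ for all $j\ge1$; then $8\lambda_{j-1}\le\rho_j$. As long as $s\le2\lambda_{j-1}$, a step of stage $j$ keeps the first two coordinates zero and replaces $s$ by $(1-\alpha)s+\alpha\lambda_j$. This preserves the bound on $s$, and the stopping test gives $s\le2\lambda_j$ at the end of the stage. By induction, the iterates converge to $(0,0,4)^T\notin S_e$. Hence "sufficient" cannot be replaced by "row sufficient" in Theorem 2.1 or in Theorem 3.1(ii).

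## 5 Conclusions

The convergence theorem of [1] gives subsequential convergence to some solution, under a hypothesis on the computed step sizes. For feasible LCPs with sufficient matrices, GSTP needs no such hypothesis, and its whole sequence converges R-linearly to an exact solution of the $l_1$ problem (1). For $Z$-matrices with nonnegative principal minors, the limit is a sparsest solution.

In general a least $l_1$ solution need not be sparsest. The constants in our rates are not estimated, and the initial stages may be long. In particular, we do not claim a polynomial running time; polynomial solvability of sufficient LCPs is described as open in [22]. The practical performance of GSTP has not been tested.
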